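\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\vc}{\operatorname{vec}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Fid}{\mathrm{F}}
\newcommand{\dtr}{d_{\mathrm{tr}}}
\newcommand{\Sc}{\mathsf{S}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\proj}[1]{\lvert #1\rangle\!\langle #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Fidelity Estimation with Classical Communication\\
Has a Staircase of Rank Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

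\begin{document}
\maketitle

\begin{abstract}
Two laboratories hold copies of unknown states of rank at most $q$ on $\C^d$.
Each may measure its own copies collectively, but they can exchange only
classical messages. We ask how many copies they need to estimate the root
Uhlmann fidelity within $\varepsilon$. Let $E_k$ be the error of best uniform
approximation of $\sqrt y$ on $[0,1]$ by polynomials of degree at most $k$.
For every fixed accuracy with $E_k<\varepsilon<E_{k-1}$ and all sufficiently
large $q\le d$, the copy complexity is
\[
q^2+\sqrt d\,q^{3/2-1/k},
\]
up to a factor $O_\varepsilon(1)$ when $d\ge q^{1+2/k}$ and
$O_\varepsilon(\log^4q)$ otherwise. The rank exponent thus jumps infinitely
often, at the approximation errors studied by Bernstein.

For $\varepsilon\le c/\log q$, the complexity is
$q^2/\varepsilon^2+\sqrt d\,q^{3/2}/\varepsilon$ up to powers of $\log q$,
even if only one state has rank at most $q$. For the trace distance of two
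states of rank at most $q$ and $\varepsilon\le c/\log^2q$, it is
$\sqrt d\,q^{3/2}/\varepsilon^2$ up to powers of $\log q$. All upper bounds
use one classical message. All lower bounds allow unlimited interaction and
hold for every measurement with positive partial transpose.
\end{abstract}

\begingroup\small\tableofcontents\endgroup

\section{Introduction}

What does fidelity estimation cost when the reference state sits in another
laboratory? If a classical description of the reference is available, Lee and
Jo~\cite{LJ} showed that the cost is nearly quadratic in the smaller rank,
whatever the dimension. When two quantum devices are compared with each other,
as in cross-platform verification~\cite{Elben}, neither side has such a
description. Anshu--Landau--Liu~\cite{ALL} settled this distributed problem for
the overlap $\tr(\rho\sigma)$ and asked how far their conclusions extend to
other quantities. For mixed states the overlap says little about closeness: two
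identical states of rank $q$ can have overlap $1/q$. We treat the Uhlmann
fidelity, and find that the exponent of the rank is a step function of the
accuracy.

Write $\Fid(\rho,\sigma)=\norm{\sqrt\rho\sqrt\sigma}_1$ and
$\dtr(\rho,\sigma)=\frac12\norm{\rho-\sigma}_1$. Alice receives $n$ copies of
$\rho$ and Bob receives $n$ copies of $\sigma$, both states on $\C^d$. They use
local operations and classical communication (LOCC), with no limit on local
quantum memory or message length. For supplied bounds $r,s\le d$, let
$\Sc(d,r,s,\varepsilon)$ be the smallest $n$ for which they can estimate
$\Fid(\rho,\sigma)$ to additive error $\varepsilon$, with probability at least
$2/3$, whenever $\rank\rho\le r$ and $\rank\sigma\le s$. We abbreviate
$\Sc(d,q,q,\varepsilon)$ to $\Sc(d,q,\varepsilon)$, and define
$\Sc_{\mathrm{tr}}(d,q,\varepsilon)$ in the same way for the trace distance.

Every upper bound below is attained with a single classical message. Every
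lower bound holds for the larger class of PPT measurements, whose effects
remain positive after transposing Bob's registers.

\subsection{The rank exponent at fixed accuracy}

Define
\[
E_k=\min_{\deg P\le k}\ \max_{0\le y\le1}|\sqrt y-P(y)|.
\]
This is also the error of best approximation of $|x|$ on $[-1,1]$ in degree
$2k$. The first values are $E_0=1/2$, $E_1=1/8$, $E_2\approx0.0676$ and
$E_3\approx0.0459$, and $2kE_k$ converges to Bernstein's constant
$0.2801\ldots$~\cite{Bernstein,VC}.

\begin{theorem}[Staircase of rank exponents]\label{thm:stairs}
Fix $k\ge1$ and $\varepsilon$ with $E_k<\varepsilon<E_{k-1}$. There are
positive constants $c_\varepsilon,C_\varepsilon,q_\varepsilon$ such that, for
all $d\ge q\ge q_\varepsilon$,
\[
c_\varepsilon\left(\frac{q^2}{\log^4q}+\sqrt d\,q^{3/2-1/k}\right)
\le\Sc(d,q,\varepsilon)
\le C_\varepsilon\left(q^2+\sqrt d\,q^{3/2-1/k}\right).
\]
In particular, $\Sc(d,q,\varepsilon)=\Theta_\varepsilon(\sqrt d\,q^{3/2-1/k})$
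when also $d\ge q^{1+2/k}$.
\end{theorem}

The theorem covers every fixed $\varepsilon\in(0,1/2)$ other than the numbers
$E_k$ themselves. For $d\ge q^3$ and large $q$, its first three cases are
\[
\begin{array}{c|ccc}
\text{accuracy}&1/8<\varepsilon<1/2&E_2<\varepsilon<1/8&E_3<\varepsilon<E_2\\
\hline
\text{copies}\rule{0pt}{13pt}&\Theta_\varepsilon(\sqrt d\,q^{1/2})
&\Theta_\varepsilon(\sqrt d\,q)&\Theta_\varepsilon(\sqrt d\,q^{7/6}).
\end{array}
\]
Lowering the error from $0.13$ to $0.12$ therefore multiplies the cost by order
$\sqrt q$. With a known reference there is no such effect: the rank exponent
equals two at every fixed $\varepsilon<1/2$
(by \eqref{eq:LJ} and Proposition~\ref{prop:quadratic}).

Our estimates also allow the accuracy to vary with $q$. There are universal
$c,C>0$ such that, for $k\ge1$ and $d\ge q$,
\begin{align}
\Sc(d,q,E_k+\eta)&\le Ck^3\eta^{-3}\bigl(q^2+\sqrt d\,q^{3/2-1/k}\bigr)
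&&\text{if }0<\eta\le1,\label{eq:uniform-upper}\\
\Sc(d,q,E_{k-1}-\eta)&\ge c\,\eta^4\sqrt d\,q^{3/2-1/k}
&&\text{if }0<\eta<E_{k-1}\text{ and }q\ge C\eta^{-4}.\label{eq:uniform-lower}
\end{align}

\subsection{High accuracy and trace distance}

Once $k$ is of order $\log q$, the factor $q^{-1/k}$ is a constant and the
staircase ends. From there on, a bound on one of the two ranks is enough.

\begin{theorem}[High accuracy and the smaller rank]\label{thm:high}
There are universal $c,C,q_0>0$ with the following property. If $r,s\le d$,
$q=\min\{r,s\}\ge q_0$ and $0<\varepsilon\le c/\log q$, then
\[
\frac c{\log^2q}\left(\frac{q^2}{\varepsilon^2}+\frac{\sqrt d\,q^{3/2}}\varepsilon\right)
\le\Sc(d,r,s,\varepsilon)
\le C\left(\frac{q^2}{\varepsilon^2}+\frac{\sqrt d\,q^{3/2}}\varepsilon\right).
\]
The upper bound holds for all $q\ge1$ and $0<\varepsilon\le1$.
\end{theorem}

The first term is the known-reference rate of~\cite{LJ}. It dominates when
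$\varepsilon\le\sqrt{q/d}$. For the trace distance, the dependence on the
dimension does not disappear as $\varepsilon\downarrow0$.

\begin{theorem}[Trace distance]\label{thm:trace}
There are universal $c,C,q_0>0$ such that, for $d\ge q\ge q_0$ and
$0<\varepsilon\le c/\log^2q$,
\[
\frac{c\sqrt d\,q^{3/2}}{\varepsilon^2\log^4q}
\le\Sc_{\mathrm{tr}}(d,q,\varepsilon)
\le\frac{C\sqrt d\,q^{3/2}}{\varepsilon^2}.
\]
The upper bound holds for all $q\ge1$ and $0<\varepsilon\le1$.
\end{theorem}

\subsection{Methods and related work}

\paragraph{Upper bounds.}
Alice applies a randomized form of the rescaled purification measurement
of~\cite{LJ} and sends the outcome to Bob. Treating it as a known reference
already gives the upper bound of Theorem~\ref{thm:high}. The staircase needs a
structural fact about the nuclear norm (Lemma~\ref{lem:moments}). After each
party has learned the reduced state of its purifying register, the fidelity
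becomes $\int\sqrt y\,d\mu$ up to a small error. Here $\mu$ is a positive
measure on $[0,1]$ of mass about one, and its $j$th moment is the mean of a
$j$-copy observable. This holds for arbitrary spectra, which is why the scalar
constants $E_k$ are the exact thresholds.

We build $\mu$ from a hockey-stick function, as in the integral representations
of Frenkel~\cite{Frenkel} and Hirche--Tomamichel~\cite{HT}. Its moment formula
is a form of an identity of Beigi--Hirche--Tomamichel~\cite[Corollary~2.3]{BHT};
see also~\cite{LHC}. We estimate the moments by quantum
$U$-statistics~\cite{GB}. The rate $q^{2-2/k}$ for the $k$th moment of one state
is due to Acharya--Issa--Shende--Wagner~\cite{AISW}. Polynomial approximation
of growing degree underlies the optimal estimators of the spectrum~\cite{BST}
and of the trace distance~\cite{CGW} under joint measurements.

\paragraph{Lower bounds.}
A PPT measurement on copies of $\rho$ and $\sigma$ has the same statistics as
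some joint measurement on copies of $\rho$ and the complex conjugate
$\overline\sigma$. We manufacture such copies by adding noise to two-mode
squeezed states. The squeezing parameters then control the principal angles
between the supports of $\rho$ and $\sigma$. After random rotations, all
information about these parameters lies in a thermal marginal, where an exact
second-moment formula gives the exponent for each $k$.

The PPT relaxation is familiar from data hiding~\cite{DLT} and has recently
been used for purity testing~\cite{AB}. The duality between moment matching and
best approximation is classical~\cite{LNS,CL,WY}. Hiding moment-matched
eigenvalues along Haar-random directions, first one and then many, is the plan
of Wang's framework~\cite{Wang}, and Lemma~\ref{lem:thermal} is a counterpart
for thermal states. Lemma~\ref{lem:twirl} adapts the twirling argument
of~\cite[Section~5]{LJ}. The lower bounds of~\cite{LJ,Wang,FOW} concern joint
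measurements, for which the ambient dimension plays no role at bounded
rank~\cite{LT}.

\paragraph{Distributed estimation.}
Estimating $\tr(\rho\sigma)$ by LOCC takes
$\Theta(1/\varepsilon^2+\sqrt d/\varepsilon)$ copies~\cite{ALL}, which is the
expression in Theorem~\ref{thm:high} at $q=1$. That paper also introduced the
comparison of two covariant measurement outcomes, which we extend to Gram
matrices for Theorem~\ref{thm:trace}.
Gong--Haferkamp--Ye--Zhang~\cite[Theorem~4]{GHYZ} prove an LOCC lower bound of
order $\sqrt{d/\E\tr\rho^2}$ for a decision problem on mixed states. For purity
of order $1/q$ this has the size of our first step, $k=1$. Cao--Bai~\cite{CB}
found stepwise exponents in a different problem, tolerant certification of
typical pure states by local measurements. We know of no earlier
determination of the rank dependence of distributed fidelity or trace distance
estimation when $d\gg q$.

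\paragraph{Organization.}
Section~\ref{sec:prelim} lists the results we import, and
Section~\ref{sec:upper} gives the protocols. Section~\ref{sec:lower} derives the
lower bounds from one family of hard instances, which is built in
Section~\ref{sec:construction}.

\section{Preliminaries}\label{sec:prelim}

Logarithms are natural. The letters $c,C$ denote positive universal constants
that may change between occurrences. We write $\norm\cdot$, $\norm\cdot_F$ and
$\norm\cdot_1$ for the operator, Frobenius and nuclear norms, and $[A,B]$ for
two matrices placed side by side. A Ginibre matrix has independent standard
complex Gaussian entries. If $G$ is Ginibre of size $a\times b$,
then~\cite[Chapter~4]{Vershynin}
\begin{equation}\label{eq:ginibre}
\E\norm G\le C(\sqrt a+\sqrt b),\qquad
\E\norm{G^*G/a-I}\le C\bigl(\sqrt{b/a}+b/a\bigr).
\end{equation}

\subsection{Purifications and known bounds}

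Put $\vc(A)=\sum_{i,j}A_{ij}\ket i\ket j$, so that
$\vc(SAR)=(S\otimes R^{\tp})\vc(A)$. If $\norm A_F=1$, the two marginals of
$\vc(A)$ are $AA^*$ and $\overline{A^*A}$. If $\rho=AA^*$ and $\sigma=BB^*$,
then $\Fid(\rho,\sigma)=\norm{A^*B}_1=\norm{\sqrt\sigma A}_1$.
We use three known results.

First, the random-purification channel~\cite{TWZ}, \cite[Theorem~2.5]{LT}
depends only on $n,d,q$. For every $\rho$ of rank at most $q$, it maps
$\rho^{\otimes n}$ to a mixture of the pure states $\vc(A)^{\otimes n}$ with
$A\in\C^{d\times q}$ and $AA^*=\rho$. We always condition on $A$.

Second, for a known state $\omega$ of rank at most $q$ and an arbitrary unknown
state $\sigma$, there is an estimator from $n$ copies of $\sigma$
with~\cite[Proposition~3.2]{LJ}
\begin{equation}\label{eq:LJ}
\E|\widehat f-\Fid(\sigma,\omega)|^2\le10q^2/n.
\end{equation}
(The rate $O(q^2/\varepsilon^2)$ for this task is due to Wang~\cite{WangRef}.)

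Third, for large $q$ and $0<\varepsilon\le c/\log q$, estimating the fidelity
or the trace distance of two states on $\C^q$ within $\varepsilon$ requires
\begin{equation}\label{eq:wang}
n\ge cq^2/(\varepsilon^2\log^2q)
\end{equation}
copies under arbitrary joint measurements~\cite[Theorems~1.5 and~1.7]{Wang}.

\subsection{Polynomial approximation}

For a continuous function $f$ on a compact interval, let $E_k(f)$ be its
uniform distance from the polynomials of degree at most $k$. By
duality~\cite{LNS,CL,WY}, there are probability measures $\nu_0,\nu_1$ on the
interval with
\begin{equation}\label{eq:duality}
\int y^j\,d\nu_0=\int y^j\,d\nu_1\quad(0\le j\le k),\qquad
\int f\,d\nu_1-\int f\,d\nu_0=2E_k(f).
\end{equation}
Bernstein's theorem gives $c/k\le E_{k-1}\le C/k$ for all $k\ge1$.

If $P(y)=\sum_{j\le k}p_jy^j$ is bounded by $2$ on $[0,1]$, then
\begin{equation}\label{eq:coefficients}
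|p_j|\le2\cdot7^k.
\end{equation}
Indeed, Bernstein's growth lemma gives
$|P(y)|\le2(|z|+|z^2-1|^{1/2})^k$ with $z=2y-1$. This is at most $2\cdot7^k$ on
the unit circle, and Cauchy's estimate applies.

\subsection{Coherent states}

The Fock space of a finite-dimensional space $\mathcal H$ is
$\mathcal F(\mathcal H)=\bigoplus_{j\ge0}\operatorname{Sym}^j\mathcal H$. It
satisfies $\mathcal F(\mathcal H\oplus\mathcal K)=\mathcal F(\mathcal H)\otimes
\mathcal F(\mathcal K)$, so it is a tensor product of single modes. The
coherent state of a matrix $\alpha$ is
\[
\ket\alpha=e^{-\norm\alpha_F^2/2}\bigoplus_{j\ge0}\frac{\vc(\alpha)^{\otimes j}}{\sqrt{j!}}.
\]
Measuring $j$ leaves a Poisson number of copies of
$\vc(\alpha)/\norm\alpha_F$, with mean $\norm\alpha_F^2$. For an operator $Z$
on $\mathcal H$, put $\Gamma(Z)=\bigoplus_jZ^{\otimes j}$ on
$\mathcal F(\mathcal H)$. The map $\Gamma$ is multiplicative, and
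$\tr\Gamma(Z)=\det(I-Z)^{-1}$ when $\norm Z<1$.

\section{Upper bounds from a noisy reference}\label{sec:upper}

\subsection{Sending a rescaled purification}

A random rescaling makes the noise in the measurement of~\cite[Lemma~3.1]{LJ}
exactly Gaussian.

\begin{lemma}[Gaussian reference]\label{lem:gaussian}
Let $A\in\C^{d\times q}$ with $\norm A_F=1$. From $n\ge1$ copies of $\vc(A)$
one can produce a matrix distributed as
\[
Y=\zeta A+G/\sqrt n,
\]
where $G$ is Ginibre and $\zeta$ is a complex random variable, possibly
dependent on $G$, with $\E(|\zeta|-1)^2\le8/n$. Moreover,
$\E\norm Y_F^2=1+dq/n$.
\end{lemma}

\begin{proof}
Put $\psi=\vc(A)$. On the symmetric subspace, measure the POVM
$\binom{n+dq-1}n(\proj u)^{\otimes n}du$, where $du$ is the uniform
distribution on the unit sphere. The outcome has density proportional to
$|\langle\psi,u\rangle|^{2n}$. Draw an independent
$R\sim\operatorname{Gamma}(n+dq,1)$, put $z=\sqrt R\,u$, and define
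$\vc(Y)=z/\sqrt n$. This gives the formula for $\E\norm Y_F^2$.

By polar coordinates, $z$ has density proportional to
$|\langle\psi,z\rangle|^{2n}e^{-\norm z^2}$. Hence $z=z_0\psi+g$, where $g$ is
standard Gaussian in $\psi^\perp$ and
$|z_0|^2\sim\operatorname{Gamma}(n+1,1)$. With an independent standard complex
Gaussian $g_0$, set $\vc(G)=g+g_0\psi$ and $\zeta=(z_0-g_0)/\sqrt n$. Finally,
$\E(|z_0|-\sqrt n)^2\le\E(|z_0|^2-n)^2/n\le3$, so
$\E(|\zeta|-1)^2\le2(3+1)/n$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:high}]
Suppose Alice holds the state of rank at most $q$. She purifies her copies and
sends $Y$. Bob applies \eqref{eq:LJ} with $\omega=YY^*/\norm Y_F^2$ and
multiplies the result by $\norm Y_F$. This estimates $\norm{\sqrt\sigma Y}_1$
with mean-square error at most $10(1+dq/n)q^2/n$. Also
\[
\bigl|\norm{\sqrt\sigma Y}_1-\Fid(\rho,\sigma)\bigr|
\le\bigl||\zeta|-1\bigr|+\sqrt{q/n}\,\norm{\sqrt\sigma G}_F,
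\qquad \E\norm{\sqrt\sigma G}_F^2=q.
\]
The total mean-square error is $O(q^2/n+dq^3/n^2)$, and Markov's inequality
finishes the proof.
\end{proof}

\subsection{The nuclear norm as a bounded moment problem}

For positive definite $q\times q$ matrices $D_A,D_B$ and $u\ge0$, write
$R_A=(D_A+uI)^{-1}$ and $R_B=(D_B+uI)^{-1}$. For $X\in\C^{q\times q}$, define
\[
\mu_0=\frac{\tr D_A+\tr D_B}2,\qquad
\mu_j=(2j-1)\int_0^\infty\tr\bigl[(R_AXR_BX^*)^j\bigr]\,du\quad(j\ge1).
\]

\begin{lemma}[Moment representation]\label{lem:moments}
If $\norm{D_A^{-1/2}XD_B^{-1/2}}\le1$, there is a positive measure $\mu$ on
$[0,1]$ with
\[
\int\sqrt y\,d\mu=\norm X_1,\qquad \int y^j\,d\mu=\mu_j\quad\text{for all }j\ge0.
\]
\end{lemma}

\begin{proof}
Put
\[
D=\begin{pmatrix}D_A&0\\0&D_B\end{pmatrix},\qquad
H=\begin{pmatrix}0&X\\X^*&0\end{pmatrix},\qquad
g(t)=\tr(H-tD)_+.
\]
The function $g$ is convex and $g(0)=\norm X_1$. The hypothesis says that
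$H\preceq D$, so $g(t)=0$ for $t\ge1$. Conjugation by $I\oplus(-I)$ fixes $D$
and negates $H$. Thus $\norm{H-tD}_1=\norm{H+tD}_1$, and by the triangle
inequality both are at least $\norm H_1$. It follows that
\[
g(t)=\tfrac12\norm{H-tD}_1-t\mu_0\ge g(0)-t\mu_0.
\]
The second derivative of $g$ on $(0,\infty)$ is therefore a positive measure
on $(0,1]$ of mass $-g'(0+)\le\mu_0$. Add an atom at zero to obtain a measure
$\pi$ of mass $\mu_0$. Then $g(t)=\int(x-t)_+\,d\pi(x)$ for $t\ge0$, and in
particular $\int x\,d\pi=\norm X_1$.

Let $n_+$ count positive eigenvalues, and let $s_i(u)$ be the singular values
of $R_A^{1/2}XR_B^{1/2}$. For $t>0$, the substitution $v=tu$ and Sylvester's
law of inertia give
\[
g(t)=\int_0^\infty n_+(H-tD-vI)\,dv
=t\int_0^\infty n_+\bigl(H-t(D+uI)\bigr)\,du
=t\int_0^\infty\#\{i:s_i(u)>t\}\,du.
\]
By Tonelli's theorem, for $j\ge1$,
\[
\int x^{2j}\,d\pi=2j(2j-1)\int_0^\infty t^{2j-2}g(t)\,dt
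=(2j-1)\int_0^\infty\sum_is_i(u)^{2j}\,du=\mu_j.
\]
Take $\mu$ to be the image of $\pi$ under $x\mapsto x^2$.
\end{proof}

We will apply the lemma to $X=Y^*B$, where $\vc(B)$ purifies $\sigma$. Each
party can find a suitable matrix $D_A$ or $D_B$ at a cost independent of $d$.

\begin{lemma}[Local majorants]\label{lem:majorant}
Let $0<\eta\le1$ and $n\ge Cq^2/\eta^2$. From $n$ copies of a unit vector
$\vc(A)$, with $A\in\C^{d\times q}$, one can compute $D\succeq(\eta/q)I_q$ such
that, with probability at least $0.99$,
\[
\tr D\le1+15\eta,\qquad
\norm{Av}+\frac\eta{\sqrt q}\norm v\le\norm{D^{1/2}v}
\quad\text{for all }v\in\C^q.
\]
\end{lemma}

\begin{proof}
Keep only the second registers, which hold copies of $\overline{A^*A}$. Purify
them, apply Lemma~\ref{lem:gaussian}, and transpose the outcome. This gives a
$q\times q$ matrix $W=\zeta A_0+G/\sqrt n$ with $A_0^*A_0=A^*A$. By
\eqref{eq:ginibre} and Markov's inequality,
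$\bigl||\zeta|-1\bigr|+\norm G/\sqrt n\le\eta/\sqrt q$ with probability at
least $0.99$. On this event,
$\bigl|\norm{Wv}-\norm{Av}\bigr|\le\eta\norm v/\sqrt q$ for all $v$, and
$\norm W_F\le1+\eta$. Set
\[
D=(1+\eta)W^*W+\frac{4\eta(1+\eta)}qI.
\]
The inequality $(a+b)^2\le(1+\eta)a^2+(1+1/\eta)b^2$ gives
$(\norm{Wv}+2\eta\norm v/\sqrt q)^2\le v^*Dv$. Moreover,
$\tr D\le(1+\eta)^3+4\eta(1+\eta)\le1+15\eta$.
\end{proof}

\subsection{Estimating the moments}

\begin{lemma}[Variance of the moment estimates]\label{lem:variance}
Let $0<\eta\le1$. Suppose Bob knows $Y\in\C^{d\times q}$, matrices
$D_A,D_B\succeq(\eta/q)I$ with $\tr D_A\le16$, and a positive number
$L\ge\norm{YD_A^{-1/2}}$. Let $B\in\C^{d\times q}$ with $\norm B_F=1$, put
$X=Y^*B$, and assume that $K=D_A^{-1/2}XD_B^{-1/2}$ is a contraction. For
$n\ge j\ge1$, Bob can obtain from $n$ copies of $\vc(B)$ an unbiased estimate
of $\mu_j$ with variance at most
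\[
\frac{64j^2}{q^2}\sum_{l=1}^j\left(\frac{j^2L^2q^2}{\eta n}\right)^l.
\]
\end{lemma}

\begin{proof}
Bob dilates the contraction $L^{-1}D_A^{-1/2}Y^*$ to an isometry
$\C^d\to\C^q\oplus\C^d$ and applies it to the first register of every copy.
Each copy becomes a unit vector $\phi=\vc(\Psi)\oplus\phi'$, where
\[
\Psi=L^{-1}D_A^{-1/2}X=L^{-1}KD_B^{1/2}.
\]
Put $S_A=D_AR_A$ and $S_B=D_BR_B$; both are contractions. On
$(\C^q\otimes\C^q)^{\otimes j}$, let $\Pi$ be the average over all $j$-cycles
of the operator that permutes the first registers only. Define
\[
H=(2j-1)L^{2j}\int_0^\infty\Pi\,(S_A\otimes R_B^{\tp})^{\otimes j}\,du,
\]
extended by zero to the full $j$-copy space. The integrand is $O(u^{-2j})$ at
infinity. The operator $H$ is Hermitian, commutes with permutations of the
copies, and is known to Bob. With $\Phi=S_A\Psi R_B$,
\[
\langle\phi^{\otimes j},H\phi^{\otimes j}\rangle
=(2j-1)L^{2j}\int_0^\infty\tr\bigl[(\Phi\Psi^*)^j\bigr]\,du=\mu_j.
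\]
Bob measures the observable $\binom nj^{-1}\sum_{|J|=j}H_J$, where $H_J$ acts
on the copies indexed by $J$. The outcome has mean $\mu_j$.

\paragraph{Reduction to partial contractions.}
Let $v_l=(I^{\otimes l}\otimes\langle\phi|^{\otimes(j-l)})H\phi^{\otimes j}$,
so that $v_0=\mu_j$. If $|J\cap J'|=l$, then
$\langle H_J\phi^{\otimes n},H_{J'}\phi^{\otimes n}\rangle=\norm{v_l}^2$.
Two independent uniform $j$-sets meet in $l$ points with probability at most
$\binom jl(j/n)^l$. The variance is therefore at most
\begin{equation}\label{eq:hoeffding}
\sum_{l=1}^j(j^2/n)^l\norm{v_l}^2.
\end{equation}

\paragraph{Cutting a cycle into arcs.}
Fix $u$, one cycle in $\Pi$, and $l\ge1$. The permuted vector
$\vc(\Phi)^{\otimes j}$ is a product of $j$ entries of $\Phi$, arranged around
the cycle. Contracting one copy with $\langle\phi|$ joins two neighboring
factors through $\Psi^*$. After $j-l$ contractions, what remains is, up to a
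permutation of indices, a tensor product of $l$ matrices
$(\Phi\Psi^*)^i\Phi$ whose exponents $i$ sum to $j-l$. Distribute $L^{2j}$
among them. Each becomes
\begin{equation}\label{eq:arc}
L^{2i+2}(\Phi\Psi^*)^i\Phi=L\,S_AK_{u,i}D_B^{1/2}R_B,\qquad
K_{u,i}=(KS_BK^*S_A)^iK,\quad\norm{K_{u,i}}\le1.
\end{equation}
Its squared Frobenius norm is at most $L^2\varphi(u)$, where
$\varphi(u)=\tr(D_BR_B^2)$. We have $\int_0^\infty\varphi=q$ and
$\varphi\le\tr D_B^{-1}\le q^2/\eta$. For $l\ge2$, it follows that
\[
\norm{v_l}\le2jL^l\int_0^\infty\varphi^{l/2}\,du
\le2jL^lq\,(q^2/\eta)^{l/2-1}\le2jL^l(q^2/\eta)^{(l-1)/2}.
\]
For $l=1$ we integrate before taking norms. By \eqref{eq:arc}, $v_1$ is the
vectorization of
\[
(2j-1)L\,D_A^{1/2}\int_0^\infty(D_A^{1/2}R_A)\,K_{u,j-1}\,(D_B^{1/2}R_B)\,du.
\]
Since $\int_0^\infty D_AR_A^2\,du=\int_0^\infty D_BR_B^2\,du=I$, the
Cauchy--Schwarz inequality shows that the integral has operator norm at most
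one. Hence $\norm{v_1}\le2jL\sqrt{\tr D_A}\le8jL$.

In both cases $\norm{v_l}^2\le64j^2q^{-2}(L^2q^2/\eta)^l$. Substitute this
into \eqref{eq:hoeffding}.
\end{proof}

\begin{proof}[Proof of \eqref{eq:uniform-upper} and of the upper bound in Theorem~\ref{thm:stairs}]
Let $\Lambda$ be a large universal constant, chosen below. If
$q^{2/k}<\Lambda$, the upper bound of Theorem~\ref{thm:high} at accuracy $\eta$
implies \eqref{eq:uniform-upper}. Assume from now on that $q^{2/k}\ge\Lambda$,
and take
\begin{equation}\label{eq:n-choice}
n=\bigl\lceil C_1k^2\eta^{-3}(q^2+\sqrt d\,q^{3/2-1/k})\bigr\rceil,
\end{equation}
with $C_1$ large in terms of $\Lambda$.

Alice converts $2n$ copies into copies of one purification $\vc(A)$. She uses
half to obtain $Y$ from Lemma~\ref{lem:gaussian} and half to obtain $D_A$ from
Lemma~\ref{lem:majorant}, and sends both matrices. Bob converts $(k+1)n$ copies
into copies of one purification $\vc(B)$ and uses $n$ of them to obtain $D_B$.
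With $L=\norm{YD_A^{-1/2}}$, he applies the measurement of
Lemma~\ref{lem:variance} to $k$ separate batches and gets
$\widehat\mu_1,\ldots,\widehat\mu_k$. If $P(y)=\sum_{j\le k}p_jy^j$ attains
$E_k$, he outputs
\[
\widehat F=p_0\mu_0+\sum_{j=1}^kp_j\widehat\mu_j.
\]

\paragraph{The good event.}
Let $Q$ project onto the column space of $B$. It has rank at most $q$ and is
independent of Alice's noise $G$. By \eqref{eq:ginibre}, with probability at
least $0.97$ both applications of Lemma~\ref{lem:majorant} succeed and
\[
\bigl||\zeta|-1\bigr|+\frac{\norm{QG}}{\sqrt n}\le\frac\eta{\sqrt q},
\qquad\norm G\le C\sqrt d.
\]
Condition on such an outcome. For $X=Y^*B$ and all $v,w\in\C^q$,
\[
|v^*Xw|\le\norm{QYv}\,\norm{Bw}
\le\Bigl(\norm{Av}+\frac\eta{\sqrt q}\norm v\Bigr)\norm{Bw}
\le\norm{D_A^{1/2}v}\,\norm{D_B^{1/2}w}.
\]
Thus Lemmas~\ref{lem:moments} and~\ref{lem:variance} apply. Furthermore,
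\[
\bigl|\norm X_1-\Fid(\rho,\sigma)\bigr|
\le\bigl||\zeta|-1\bigr|+\frac{\norm{QG}_F}{\sqrt n}\le\eta,
\qquad
L\le|\zeta|+\norm G\sqrt{\frac q{\eta n}}\le2+C\sqrt{\frac{dq}{\eta n}}.
\]

\paragraph{Bias and variance.}
Lemma~\ref{lem:moments} and $E_k\le1/8$ give
\[
\Bigl|\sum_{j=0}^kp_j\mu_j-\norm X_1\Bigr|
=\Bigl|\int(P(y)-\sqrt y)\,d\mu\Bigr|
\le E_k(1+15\eta)\le E_k+2\eta.
\]
The bound on $L$ and \eqref{eq:n-choice} imply
$n\ge\Lambda k^2\eta^{-3}L^2q^{2-2/k}$. Hence, for $1\le l\le k$,
\[
q^{-2}\left(\frac{k^2L^2q^2}{\eta n}\right)^l
\le\eta^2q^{-2(k-l)/k}\Lambda^{-l}\le\eta^2\Lambda^{-k}.
\]
By \eqref{eq:coefficients} and independence of the batches, the conditional
variance of $\widehat F$ is at most $256k^449^k\Lambda^{-k}\eta^2$. Choose
$\Lambda$ so that this is at most $\eta^2/100$ for every $k\ge1$. Chebyshev's
inequality now gives $|\widehat F-\Fid(\rho,\sigma)|\le E_k+4\eta$ with overall
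probability at least $0.96$. Replacing $\eta$ by $\eta/4$ proves
\eqref{eq:uniform-upper}. For Theorem~\ref{thm:stairs}, take
$\eta=\varepsilon-E_k$.
\end{proof}

\subsection{Trace distance from a Gram matrix}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:trace}]
For a matrix $W$ with $2q$ columns, put
$\mathcal T(W)=\frac12\norm{W(I_q\oplus-I_q)W^*}_1$. This depends only on
$W^*W$, it satisfies $\mathcal T([A,B])=\dtr(\rho,\sigma)$, and H\"older's
inequality gives
\begin{equation}\label{eq:lipschitz}
|\mathcal T(W)-\mathcal T(W')|\le\tfrac12(\norm W_F+\norm{W'}_F)\norm{W-W'}_F.
\end{equation}
Both parties purify and apply Lemma~\ref{lem:gaussian}, and Alice sends her
outcome. Let $W=[Y_A,Y_B]$ and $p=\min\{d,2q\}$. Bob outputs
$\mathcal T(\widehat M^{1/2})$, where
\[
\widehat M=\Bigl(W^*W-\frac{d-p}nI\Bigr)_+.
\]
For the analysis, fix a projector $Q$ of rank $p$ whose range contains both
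supports, and absorb the phases of the two scalars $\zeta$ into $A$ and $B$.
Then $\E\norm{QW-[A,B]}_F^2\le Cq^2/n$.

Put $M=(QW)^*(QW)$. We have $W^*W=M+G_1^*G_1/n$, where $G_1$ is Ginibre of size
$(d-p)\times2q$, and $\E\norm{G_1^*G_1-(d-p)I}_F^2=4q^2(d-p)$. Taking the
positive part is a contraction in Frobenius norm. The Powers--St\o rmer
inequality therefore yields
\[
\E\norm{\widehat M^{1/2}-M^{1/2}}_F^2\le\E\norm{\widehat M-M}_1
\le\sqrt{2q}\,\E\norm{\widehat M-M}_F\le\frac{(2q)^{3/2}\sqrt d}n.
\]
Now use $\mathcal T(M^{1/2})=\mathcal T(QW)$ and $q^2\le\sqrt d\,q^{3/2}$.
Markov's inequality and two applications of \eqref{eq:lipschitz} show that
$n=\lceil C\sqrt d\,q^{3/2}/\varepsilon^2\rceil$ suffices.
\end{proof}

\section{Lower bounds by transposition}\label{sec:lower}

The following instances are constructed in Section~\ref{sec:construction}.

\begin{proposition}[Hard instances]\label{prop:hard}
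Let $1\le h<q\le d$ and $k\ge1$ be integers, and let $0<t\le1$. Let
$\nu_0,\nu_1$ be probability measures on $[0,1]$ whose moments agree through
degree $k-1$. Under hypothesis $b\in\{0,1\}$, draw $y_1,\ldots,y_{q-h}$
independently from $\nu_b$, and set the other $h$ coordinates of $y$ to one.
Put
\[
\tau=\frac{h\,q^{-2/k}}{10^4\,d},\qquad
m=\frac{d\sqrt\tau}t=\frac{\sqrt{dh}\,q^{-1/k}}{100\,t},\qquad
T=t\diag(\sqrt y).
\]
\begin{enumerate}
\item[(a)] Let $\alpha=\sqrt\tau\,G\diag(\sqrt y)\,U$, where $G$ is a
$d\times q$ Ginibre matrix, $U$ is Haar unitary, and $G,U,y$ are independent.
The two states $\E_b\proj\alpha$ have trace distance at most $1/100$.
\item[(b)] Under each hypothesis there are random $\alpha,\beta\in\C^{d\times q}$
and unitaries $U_1,U_2$, defined jointly with $y$, with two properties. The
two states $\E_b\bigl[\proj\alpha\otimes\proj{\overline\beta}\bigr]$ have trace
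distance at most $1/100$. With probability at least $0.99$,
\begin{equation}\label{eq:gram}
\left\lVert\frac1m[\alpha U_1,\beta U_2]^*[\alpha U_1,\beta U_2]
-\begin{pmatrix}I&T\\T&I\end{pmatrix}\right\rVert\le C\sqrt{q/d}.
\end{equation}
\end{enumerate}
\end{proposition}

\subsection{From coherent states to PPT estimators}

\begin{lemma}[Transposition]\label{lem:transpose}
Under hypotheses $b=0,1$, let $\alpha,\beta$ be nonzero random matrices with
$d$ rows, and put $\rho=\alpha\alpha^*/\norm\alpha_F^2$ and
$\sigma=\beta\beta^*/\norm\beta_F^2$. Suppose that the states
$\E_b\bigl[\proj\alpha\otimes\proj{\overline\beta}\bigr]$ have trace distance
at most $1/100$. Let $\mathcal G$ be a real functional of pairs of states, and
let $x,M$ be fixed numbers. Suppose that under each hypothesis, with
probability at least $0.97$,
\[
\norm\alpha_F^2\ge M,\qquad\norm\beta_F^2\ge M,\qquad
(2b-1)\bigl(\mathcal G(\rho,\sigma)-x\bigr)>\varepsilon.
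\]
Then a PPT measurement that estimates $\mathcal G$ within $\varepsilon$ with
probability at least $2/3$ on all these pairs uses more than $cM$ copies.
\end{lemma}

\begin{proof}
Suppose it uses $n\le cM$ copies of each state. Let $Q$ be the effect for an
output larger than $x$, and let $Q'$ be its partial transpose. The PPT property
gives $0\preceq Q'\preceq I$, and
\[
\tr\bigl[Q'(\rho^{\otimes n}\otimes\overline\sigma^{\otimes n})\bigr]
=\tr\bigl[Q(\rho^{\otimes n}\otimes\sigma^{\otimes n})\bigr].
\]
Given $\ket\alpha\otimes\ket{\overline\beta}$, measure both particle numbers
and discard the column registers. This leaves Poisson numbers of copies of
$\rho$ and $\overline\sigma$. If both means are at least $M$ and $c$ is small,
both numbers are at least $n$ with probability at least $0.99$. In that case
measure $\{Q',I-Q'\}$ on $n$ copies of each. The resulting test identifies $b$
with probability at least $2/3-0.04$ under each hypothesis. This forces trace
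distance greater than $1/4$, a contradiction.
\end{proof}

\subsection{Fidelity}

\begin{proposition}[The dimension-dependent term]\label{prop:fidelity-lower}
Let $k\ge1$, $0<\eta<E_{k-1}$ and $0<t\le1$. If $q\ge C/\eta^2$ and
$d\ge Cq/(t\eta)^2$, then, even for PPT measurements,
\[
\Sc\bigl(d,q,t(E_{k-1}-\eta)\bigr)
\ge\frac ct\sqrt{\frac\eta{E_{k-1}}}\;\sqrt d\,q^{3/2-1/k}.
\]
\end{proposition}

\begin{proof}
Take $\nu_0,\nu_1$ from \eqref{eq:duality} for $\sqrt y$ in degree $k-1$, and
apply Proposition~\ref{prop:hard}(b) with $h=\lceil\eta q/(4E_{k-1})\rceil$.
Both states have rank at most $q$. On the event \eqref{eq:gram}, the diagonal
blocks show that $\norm\alpha_F^2$ and $\norm\beta_F^2$ equal
$qm(1+O(\sqrt{q/d}))$. The off-diagonal block then gives
\[
\Fid(\rho,\sigma)=\frac{\norm{\alpha^*\beta}_1}{\norm\alpha_F\norm\beta_F}
=\frac tq\sum_{i=1}^q\sqrt{y_i}+O(\sqrt{q/d}).
\]
Let $x_b$ be the expectation of the main term under hypothesis $b$. Then
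\[
x_1-x_0=2t(1-h/q)E_{k-1}\ge2t(E_{k-1}-\eta/2).
\]
The main term has variance at most $t^2/q$. By the assumptions on $q$ and $d$,
with probability at least $0.98$ we have \eqref{eq:gram} and
$|\Fid(\rho,\sigma)-x_b|\le t\eta/4$. Apply Lemma~\ref{lem:transpose} with
$x=(x_0+x_1)/2$ and $M=qm/2$.
\end{proof}

The quadratic term in Theorem~\ref{thm:stairs} is known for sufficiently small
$\varepsilon$~\cite{LJ,Wang}. The first steps of the staircase need it up to
$\varepsilon<1/2$. We obtain this from part~(a) and the change of measure of
Wu--Yang~\cite{WY}.

\begin{proposition}[The quadratic term]\label{prop:quadratic}
Fix $0<\varepsilon<1/2$. For all large $q$, estimating $\Fid(\rho,I_q/q)$
within $\varepsilon$ for states $\rho$ on $\C^q$ requires
$c_\varepsilon q^2/\log^4q$ copies under arbitrary measurements.
\end{proposition}

\begin{proof}
Fix a small $\delta>0$, and put $k=\lceil\log q\rceil$, $a=\delta^3/(6k^2)$ and
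$f(y)=\sqrt{a/y}$ on $[a,1]$. The best approximation $P$ of degree $k$ is
bounded by $3/2$, so Markov's polynomial inequality gives $|P'|\le6k^2$.
Between $a$ and $a/\delta^2$, the function $f$ falls by $1-\delta$, while $P$
changes by at most $\delta$. Hence $2E_k(f)\ge1-2\delta$.

Let $\pi_0,\pi_1$ be the measures given by \eqref{eq:duality}. Define $\nu_b$
as $(a/y)\pi_b(dy)$ together with an atom at zero that makes the total mass
one. These measures have mean $a$ and equal moments through degree $k$, and
$\int\sqrt y\,d\nu_b=\sqrt a\int f\,d\pi_b$.

Apply Proposition~\ref{prop:hard}(a) with $h=\lceil\delta aq\rceil$ and an
auxiliary dimension $d'$ in place of $d$. The product $d'\tau\ge ch$ does not
depend on $d'$. For large $q$, with probability at least $0.99$,
\[
\frac1q\sum_iy_i=a(1+O(\delta)),\qquad
\frac1q\sum_i\sqrt{y_i}=\sqrt a\Bigl(\int f\,d\pi_b+O(\delta)\Bigr).
\]
Let $\rho=\alpha^{\tp}\overline\alpha/\norm\alpha_F^2$, a state on $\C^q$. As
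$d'\to\infty$ we have $G^*G/d'\to I$ in probability, so the spectrum of $\rho$
approaches $y/\sum_iy_i$. For large $d'$, with probability at least $0.98$,
\[
\Fid(\rho,I_q/q)=\int f\,d\pi_b+O(\delta),\qquad
\norm\alpha_F^2\ge c\,haq\ge c\,\delta a^2q^2.
\]
The fidelity gap is $1-O(\delta)$, which exceeds $2\varepsilon$ for small
$\delta$. Apply Lemma~\ref{lem:transpose} to $\alpha^{\tp}$, with $\beta$ a
fixed large multiple of $I_q$. A measurement on the copies of $\rho$ alone is
PPT, so the claim follows.
\end{proof}

\begin{proof}[Proof of \eqref{eq:uniform-lower} and of the lower bound in Theorem~\ref{thm:stairs}]
Use Proposition~\ref{prop:fidelity-lower} with $t=1$ and rank
$q'=\lfloor c\eta^2q\rfloor$. Its hypotheses follow from
$d\ge q\ge C\eta^{-4}$. Since $(q')^{3/2-1/k}\ge c\eta^3q^{3/2-1/k}$, we obtain
\eqref{eq:uniform-lower}. For the theorem, take $\eta=E_{k-1}-\varepsilon$ and
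combine this bound with Proposition~\ref{prop:quadratic}, embedding $\C^q$ in
$\C^d$ and fixing $\sigma=I_q/q$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:high}]
It suffices to treat $r=s=q$. Put $k=\lceil\log q\rceil$, $\eta=E_{k-1}/2$ and
$t=\varepsilon/\eta$. Then $t\le1$, $q\ge C/\eta^2$ and $q^{-1/k}\ge1/e$. If
$d\ge Cq/\varepsilon^2$, Proposition~\ref{prop:fidelity-lower} gives the lower
bound $c\sqrt d\,q^{3/2}/(\varepsilon\log q)$, and the second term of the
claimed rate dominates. Otherwise
$\sqrt d\,q^{3/2}/\varepsilon=O(q^2/\varepsilon^2)$, and \eqref{eq:wang}
applies.
\end{proof}

\subsection{Trace distance}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:trace}]
If $d\le Cq\log^4q$, the claim follows from \eqref{eq:wang}. For larger $d$ we
construct states of rank $2q$ in dimension $d+2q$. Running the construction
with parameters $\lfloor q/2\rfloor$ and $d-q$ then proves the theorem.

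Consider the function
\[
f(y)=\frac{\sqrt{1+\sqrt y}+\sqrt{1-\sqrt y}}2
=\sqrt{\frac{1+\sqrt{1-y}}2},\qquad0\le y\le1.
\]
The even function $f(1-x^2)-|x|/\sqrt8$ has a Lipschitz derivative on $[-1,1]$.
Jackson's theorem therefore gives $E_{k-1}(f)\ge E_{k-1}/\sqrt8-C/k^2\ge c/k$
for large $k$. Take $k=\lceil\log q\rceil$ and the measures \eqref{eq:duality}
for $f$ in degree $k-1$. Apply Proposition~\ref{prop:hard}(b) with $t=1$ and
$h=\lceil q/2\rceil$. For $0<\kappa\le1$, define
\[
\alpha'=\begin{pmatrix}\kappa^{-1}\sqrt m\,I_{2q}\\ [\alpha,\,0]\end{pmatrix},
\qquad
\beta'=\begin{pmatrix}\kappa^{-1}\sqrt m\,I_{2q}\\ [0,\,\beta]\end{pmatrix}.
\]
The state $\ket{\alpha'}\otimes\ket{\overline{\beta'}}$ is
$\ket\alpha\otimes\ket{\overline\beta}$ with fixed coherent states adjoined, so
the two averages still have trace distance at most $1/100$.

Put $M=2qm/\kappa^2$ and $\Delta=[\alpha,-\beta]$. On the event
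\eqref{eq:gram}, both $\norm{\alpha'}_F^2$ and $\norm{\beta'}_F^2$ lie in
$[M,(1+\kappa^2)M]$. Moreover,
\[
\alpha'\alpha'^*-\beta'\beta'^*
=\begin{pmatrix}0&\kappa^{-1}\sqrt m\,\Delta^*\\
\kappa^{-1}\sqrt m\,\Delta&\alpha\alpha^*-\beta\beta^*\end{pmatrix},
\]
and the lower right block has nuclear norm at most $2\kappa^2M$. By
\eqref{eq:gram} and Weyl's inequality, the singular values of $\Delta/\sqrt m$
are $\sqrt{1\pm\sqrt{y_i}}+O((q/d)^{1/4})$. The states defined by $\alpha'$ and
$\beta'$ thus satisfy
\[
\dtr(\rho,\sigma)=\frac{\kappa\norm\Delta_1}{2q\sqrt m}+O(\kappa^2)
=\kappa\left(\frac1q\sum_if(y_i)+O\bigl((q/d)^{1/4}+\kappa\bigr)\right).
\]
The expectations of $q^{-1}\sum_if(y_i)$ under the two hypotheses differ by at
least $c_1/k$, for a universal $c_1>0$, and its variance is at most $1/q$.
Choose $\kappa=8k\varepsilon/c_1$. Because $q$ is large, $d\ge Cqk^4$ and
$\varepsilon\le c/k^2$, we have $\kappa\le1$, and the fluctuation and the error
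term together are at most $c_1/(4k)$ with probability at least $0.98$.
Lemma~\ref{lem:transpose} now gives the lower bound
$cM\ge c\sqrt d\,q^{3/2}/(\varepsilon^2\log^2q)$.
\end{proof}

\section{Lower-bound construction via squeezed states}\label{sec:construction}

We prove Proposition~\ref{prop:hard} and keep its notation. The argument
compares two mixtures of thermal states, transfers the comparison to their
purifications, and then turns the purifications into mixtures of coherent
states.

\subsection{Indistinguishable thermal mixtures}

For a positive semidefinite $p\times p$ matrix $N$, define the thermal state
\[
\omega_N=\det(I+N)^{-d}\,\Gamma\bigl(I_d\otimes N(I+N)^{-1}\bigr)
\quad\text{on }\mathcal F(\C^d\otimes\C^p).
\]
It satisfies $\omega_{N\oplus N'}=\omega_N\otimes\omega_{N'}$, and
$\omega_{UNU^*}$ is the conjugate of $\omega_N$ by $\Gamma(I_d\otimes U)$. Put
\[
\overline\omega_b=\E_b\,\omega_{\tau U\diag(y)U^*},
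\]
where $U$ is Haar distributed on $U(q)$ and independent of $y$.

\begin{lemma}[Thermal mixtures]\label{lem:thermal}
We have $\dtr(\overline\omega_0,\overline\omega_1)\le1/100$.
\end{lemma}

\begin{proof}
Let $p=h+1$ and $\xi=\tau/(1+\tau)$, and write $\omega_*=\omega_{\tau I_p}$.

\paragraph{A second-moment identity.}
Let $0\preceq N,N'\preceq\tau I_p$, and put $\Xi=N(I+N)^{-1}$ and
$\Xi'=N'(I+N')^{-1}$. Then $\norm{\Xi\Xi'/\xi}\le\xi<1$, and
$\omega_*^{-1}=(1+\tau)^{dp}\Gamma(\xi^{-1}I)$. Direct expansion gives
\[
(I+N)(I-\Xi\Xi'/\xi)(I+N')=(1+\tau)I-\frac{(N-\tau I)(N'-\tau I)}\tau.
\]
The determinant formula for $\tr\Gamma$ therefore yields
\begin{equation}\label{eq:second-moment}
\tr\bigl(\omega_N\,\omega_*^{-1}\omega_{N'}\bigr)
=\det\left(I-\frac{(N-\tau I)(N'-\tau I)}{\tau(1+\tau)}\right)^{-d}.
\end{equation}

\paragraph{One hidden eigenvalue.}
Let $N=\tau(I_p-(1-x)vv^*)$, where $x\sim\nu_b$ and $v$ is an independent
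uniform unit vector in $\C^p$. Let $\Delta$ be the difference between the
averages of $\omega_N$ for $b=0$ and $b=1$. For two such matrices,
\eqref{eq:second-moment} equals
\[
\bigl(1-\xi(1-x)(1-x')|\langle v,v'\rangle|^2\bigr)^{-d}.
\]
Write $(a)_j=a(a+1)\cdots(a+j-1)$. Expand the last expression in its binomial
series and use $\E|\langle v,v'\rangle|^{2j}=j!/(p)_j$. This gives
\[
\tr(\Delta\,\omega_*^{-1}\Delta)
=\sum_{j\ge0}\frac{(d)_j}{(p)_j}\,\xi^j
\left(\int(1-x)^j\,d(\nu_0-\nu_1)\right)^2.
\]
The terms with $j<k$ vanish by moment matching. The other integrals have
absolute value at most one, and $(d)_j/(p)_j\le(d/p)^j$ because $d\ge p$. With
$\theta=d\tau/h=10^{-4}q^{-2/k}$, the sum is at most $2\theta^k$. By H\"older's
inequality,
\[
\tfrac12\norm\Delta_1
\le\tfrac12\norm{\omega_*^{1/2}}_F\norm{\omega_*^{-1/2}\Delta}_F
\le\theta^{k/2}\le\frac1{100q}.
\]

\paragraph{All eigenvalues.}
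Change the laws of $y_1,\ldots,y_{q-h}$ from $\nu_0$ to $\nu_1$, one coordinate
at a time. In the step for $y_i$, condition on the other coordinates. By
invariance of Haar measure, we may precede $U$ by an independent Haar rotation
of the $p$-dimensional space spanned by coordinate $i$ and the $h$ coordinates
that equal one. Before $U$ acts, the difference between the two hybrids is then
$\Delta$ tensored with a fixed state. Averaging over $U$ cannot increase its
nuclear norm. There are fewer than $q$ steps, and each costs at most
$1/(100q)$.
\end{proof}

\subsection{Purifying the thermal mixtures}

For $Z\in\C^{q\times q}$ with $\norm Z<1$, define the squeezed state
\[
\Theta_Z=\det(I-ZZ^*)^{d/2}\vc\bigl(\Gamma(I_d\otimes Z)\bigr)
\in\mathcal F(\C^d\otimes\C^q)\otimes\mathcal F(\C^d\otimes\C^q),
\]
with vectorization in the occupation-number basis. Put
$Z_y=\diag\bigl(\sqrt{\tau y_i/(1+\tau y_i)}\bigr)$ and
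\[
\Sigma_b=\E_b\proj{\Theta_{UZ_yV}},
\]
where $U,V$ are Haar unitaries, independent of each other and of $y$. The first
marginal of $\Sigma_b$ is $\overline\omega_b$.

\begin{lemma}[Twirled purifications]\label{lem:twirl}
We have $\dtr(\Sigma_0,\Sigma_1)\le\dtr(\overline\omega_0,\overline\omega_1)$.
\end{lemma}

\begin{proof}
Decompose $\mathcal F(\C^d\otimes\C^q)=\bigoplus_\lambda\mathcal Q_\lambda
\otimes\mathcal M_\lambda$ into inequivalent irreducible polynomial
representations $(\pi_\lambda,\mathcal Q_\lambda)$ of $GL_q$ and their
finite-dimensional multiplicity spaces. Then
$\Gamma(I_d\otimes Z)=\bigoplus_\lambda\pi_\lambda(Z)\otimes I$, also for
singular $Z$ by continuity. Up to a fixed local change of basis, $\Theta_Z$ is
thus proportional to
$\bigoplus_\lambda\vc(\pi_\lambda(Z))\otimes\vc(I_{\mathcal M_\lambda})$.

By Schur orthogonality, averaging over $U$ and $V$ removes the cross terms
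between different labels. It also replaces the state on
$\mathcal Q_\lambda\otimes\mathcal Q_\lambda$ by the maximally mixed state.
Hence $\Sigma_b=\bigoplus_\lambda P_b(\lambda)\Omega_\lambda$, with states
$\Omega_\lambda$ that do not depend on $b$. The trace distance between
$\Sigma_0$ and $\Sigma_1$ is the total variation distance between $P_0$ and
$P_1$. The label $\lambda$ can be measured on the first factor alone, so this
is at most the trace distance between the first marginals.
\end{proof}

\subsection{Adding noise}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
A one-mode thermal state with mean occupation $x$ is the mixture of coherent
states whose amplitude is a centered complex Gaussian of variance $x$;
see~\cite{Serafini} for this and the other standard facts about Gaussian states
used here. Also $\Gamma(I_d\otimes U)\ket\alpha=\ket{\alpha U^{\tp}}$. The
states in part~(a) are therefore $\overline\omega_0$ and $\overline\omega_1$,
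and Lemma~\ref{lem:thermal} proves that part.

For part~(b), put $w=\sqrt\tau/t=m/d$. Let $\mathcal N$ be the channel that
displaces each of the $2dq$ modes by an independent centered complex Gaussian
of variance $w$. By Lemmas~\ref{lem:thermal} and~\ref{lem:twirl}, the states
$\mathcal N(\Sigma_0)$ and $\mathcal N(\Sigma_1)$ have trace distance at most
$1/100$. It remains to write them in the required form.

Fix $y$. The vector $\Theta_{Z_y}$ is a product of $dq$ two-mode squeezed
vacua. Consider one pair in column $i$, with annihilation operators $a_1,a_2$,
and put $x=\tau y_i$ and $\gamma=\sqrt{x(1+x)}$. Its normally ordered
characteristic function is
\[
\bigl\langle e^{z_1a_1^\dagger+z_2a_2^\dagger}
e^{-\overline z_1a_1-\overline z_2a_2}\bigr\rangle
=\exp\bigl(-x(|z_1|^2+|z_2|^2)+2\gamma\operatorname{Re}(z_1z_2)\bigr).
\]
The noise replaces the coefficient $x$ by $x+w$ and leaves $\gamma$ unchanged.
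Since $\gamma\le x+\sqrt x\le x+w$, there is a circularly symmetric complex
Gaussian pair $(g_1,g_2)$ with
\[
\E|g_1|^2=\E|g_2|^2=x+w,\qquad\E\,g_1\overline g_2=\gamma.
\]
The mixture of the coherent states $\ket{g_1}\otimes\ket{\overline g_2}$ has
characteristic function
\[
\exp\bigl(-\E|\overline z_1g_1-z_2g_2|^2\bigr)
=\exp\bigl(-(x+w)(|z_1|^2+|z_2|^2)+2\gamma\operatorname{Re}(z_1z_2)\bigr).
\]
It therefore equals the noisy squeezed state.

Taking the product over all pairs, $\mathcal N(\proj{\Theta_{Z_y}})$ is a
mixture of states $\ket{\alpha_0}\otimes\ket{\overline\beta_0}$. The $d$ rows
of $[\alpha_0,\beta_0]/\sqrt w$ are independent Gaussian vectors. Their
covariance consists of $2\times2$ blocks with entries
\[
\frac{x+w}w=1+O(\sqrt\tau),\qquad
\frac\gamma w=t\sqrt{y_i}\sqrt{1+\tau y_i}=t\sqrt{y_i}+O(\tau).
\]
As $\tau\le q/d\le1$, this covariance is within $C\sqrt{q/d}$ of
$\left(\begin{smallmatrix}I&T\\T&I\end{smallmatrix}\right)$ in operator norm.
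By \eqref{eq:ginibre} and Markov's inequality, the same is true of
$m^{-1}[\alpha_0,\beta_0]^*[\alpha_0,\beta_0]$ with probability at least
$0.99$.

Finally, $\Theta_{UZ_yV}=\bigl(\Gamma(I_d\otimes U)\otimes
\Gamma(I_d\otimes V^{\tp})\bigr)\Theta_{Z_y}$. The channel $\mathcal N$
commutes with these rotations, because its displacements are unitarily
invariant. Thus $\mathcal N(\Sigma_b)=\E_b\bigl[\proj\alpha\otimes
\proj{\overline\beta}\bigr]$ with $\alpha=\alpha_0U^{\tp}$ and
$\beta=\beta_0\overline V$. Taking $U_1=\overline U$ and $U_2=V^{\tp}$ gives
\eqref{eq:gram}.
\end{proof}

\section{Discussion}

The two terms in Theorem~\ref{thm:stairs} have different origins. With order
$q^2$ copies, each party learns enough about its own purification to confine
the problem to a bounded measure on $[0,1]$. What remains is to estimate $k$
moments of that measure through a noisy reference, and this accounts for the
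term $\sqrt d\,q^{3/2-1/k}$. When the second term dominates, neither more
rounds nor general PPT measurements improve on one message by more than a
factor depending on $\varepsilon$.

Theorem~\ref{thm:stairs} does not determine the complexity at
$\varepsilon=E_k$, where monotonicity only places it between the neighboring
steps. It also assumes a bound on both ranks, whereas Theorem~\ref{thm:high}
needs only the smaller one. We have not determined the logarithmic factors left
in the three theorems, nor the rank exponent of the trace distance at fixed
accuracy.

In the fidelity protocols, Bob chooses his measurement after reading Alice's
message. It is open whether the same exponents can be reached when both parties
measure before communicating. We have counted only copies, and make no claim
about message length or gate complexity.

\end{document}
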